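# Critical margins for the universal aggregation of permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Irurozki and Clémençon proposed to find the center of any strongly unimodal distribution on permutations of $n$ items by local search on a depth function. We show that this guarantee requires a *margin*: the probability must drop by a large enough factor at each step away from the center. For Kendall's-$\tau$, the smallest margin that excludes spurious local optima tends to $2.698\ldots$, a constant defined by Euler's function. For the Cayley distance, any margin above $1$ makes the center the median, yet excluding spurious local optima takes exactly $(3-2\sqrt2+o(1))n$. For the Ulam distance, a margin of order $n$ is necessary and sufficient to make the center the median. All thresholds are worst cases over the distribution, and those for local search are also worst cases over the starting point.

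## 1 Introduction

Permutation aggregation estimates a central ranking from noisy copies of it. Most guarantees are tied to one parametric model. Irurozki and Clémençon [9] proposed to assume only *strong unimodality*: the probability decreases along every edge of the Kendall, Cayley or Ulam graph that leads away from the center.

Their algorithm climbs a *depth function* on that graph. They state that strong unimodality makes the depth increase towards the center, so that the algorithm returns the center with high probability [9, Theorems 4 and 5]. These statements do not hold in that generality. In this paper, we measure how far the hypothesis must be strengthened.

**Problem statement: how much unimodality is needed?** Suppose that each step away from the center divides the probability by at least $\alpha$. Which $\alpha$ guarantee that the center is the median? Which guarantee that local search reaches it from every starting point?

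**Contribution** We construct extremal distributions and prove bounds for all distributions with a given margin (summary in Table 1).

- For Cayley, the second question has threshold $(3-2\sqrt2+o(1))n$, although the first has threshold $1$. This is our main result.
- For Kendall's-$\tau$, both thresholds tend to the same explicit constant.
- For Ulam, the first threshold has order $n$. We only bound the second.

| | The center is the unique median | No spurious local optimum |
|---|---|---|
| Kendall's-$\tau$ | $2.698\ldots+o(1)$ | $2.698\ldots+o(1)$ |
| Cayley | $1$ | $(3-2\sqrt2+o(1))\,n$ |
| Ulam | $\Theta(n)$ | between $(\frac12-o(1))n$ and $2n^2$ |

**Table 1.** Critical margins as $n\to\infty$.

## 2 Preliminaries

Permutations in $\mathfrak S_n$ are composed from right to left, and $c(\pi)$ is the number of cycles of $\pi$. Two permutations are *neighbours* if they are at distance $1$.

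### 2.1 Ranking models

For Kendall's-$\tau$ and Ulam, we write a permutation as a list of items. A Kendall move exchanges two adjacent items, and an Ulam move relocates one item. The Ulam distance equals $n$ minus the length of a longest common subsequence. A Cayley move multiplies by a transposition, and the Cayley distance is $n-c(\sigma^{-1}\pi)$.

**Definition 1** (MARGIN)**.** *A distribution $P$ has margin $\alpha>1$ at $\sigma_0$ for the distance $d$ if $P(\sigma)\ge\alpha P(\pi)$ for all neighbours $\sigma,\pi$ with $d(\sigma_0,\pi)>d(\sigma_0,\sigma)$.*

We relabel the items so that the center $\sigma_0$, which is the unique mode, is the identity. Definition 1 quantifies the strong unimodality of [4, 9]. The Mallows model $P(\pi)\propto\alpha^{-d(\sigma_0,\pi)}$ has margin $\alpha$. Ulam neighbours can be equidistant from $\sigma_0$, and such pairs are unconstrained. This is the reading of [9, Definition 1] under which the Ulam Mallows model qualifies.

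### 2.2 Aggregation problem

A *median* of $P$ minimizes $\mathbb E_{\pi\sim P}[d(\sigma,\pi)]$ over $\sigma$. Computing the median of a sample is NP-hard for all three distances [5, 7, 13]. Caragiannis, Procaccia and Shah [3] study which voting rules recover the center when the probability is a decreasing function of the distance to it. Definition 1 allows permutations at the same distance to have very different probabilities, and our examples use this freedom.

### 2.3 Depth functions

The depth of $\sigma$ is $D(\sigma)=\|d\|_\infty-\mathbb E[d(\sigma,\pi)]$, where $\|d\|_\infty$ is the diameter [6]. The algorithm of [9] uses the empirical depth of $N$ independent observations. From a random start, it repeatedly moves to a random neighbour of strictly larger empirical depth, and it stops when there is none.

**Definition 2** (TRAPS)**.** *A trap is a permutation other than $\sigma_0$ that has no strictly deeper neighbour.*

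**Definition 3** (CRITICAL MARGINS)**.** *Let $\alpha^{\rm med}(n)$ be the infimum of the $\alpha>1$ such that $\sigma_0$ is the unique median of every distribution with margin $\alpha$. Let $\alpha^{\rm loc}(n)$ be the infimum of the $\alpha>1$ such that no distribution with margin $\alpha$ has a trap.*

A median other than $\sigma_0$ is a trap, so $\alpha^{\rm med}\le\alpha^{\rm loc}$.

Monotonicity of the Kendall depth is proved in [6, Proposition 3] under strict stochastic transitivity, which is a different hypothesis. The proof in [9] pairs each $\pi$ with a neighbour $\pi\tau$. It needs the member of the pair nearer to the current point to be the more probable one, and strong unimodality does not provide this.

For Cayley, given $\sigma$, we put $\rho=\sigma^{-1}\pi$ and write $x\sim w$ when the items $x,w$ lie in the same cycle of $\rho$. The transposition $(x\,w)$ splits a cycle if $x\sim w$ and merges two cycles otherwise. Hence

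$$D(\sigma(x\,w))-D(\sigma)=2P(x\sim w)-1.\tag{1}$$

Bernardi, Du, Morales and Stanley [1] compute such separation probabilities for products of uniform permutations with given cycle types. We need a bound that holds for every distribution with a given margin.

## 3 Contribution: Critical margins for aggregation based on depths

Let $\varphi(q)=\prod_{k\ge1}(1-q^k)$ be Euler's function, and let $\alpha^*=2.698\ldots$ solve $\varphi(1/\alpha^*)=1/2$.

**Theorem 4.** (CRITICAL MARGINS) *As $n\to\infty$:*

1. *For Kendall's-$\tau$, $\alpha^{\rm med}(n)$ and $\alpha^{\rm loc}(n)$ are at most $\alpha^*$ and converge to $\alpha^*$.*
2. *For Cayley, $\alpha^{\rm med}(n)=1$ and $\alpha^{\rm loc}(n)=(3-2\sqrt2+o(1))n$.*
3. *For Ulam, $(\frac12-o(1))n\le\alpha^{\rm med}(n)\le2^{40}n$ and $\alpha^{\rm loc}(n)\le2n^2$.*

The lower bounds come from the examples of Section 4. The upper bounds rest on the next four results.

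**Proposition 5.** (PAIRWISE PROBABILITIES) *If $P$ has margin $\alpha\ge2$ for Kendall's-$\tau$, then $P(i\text{ precedes }j)\ge\varphi(1/\alpha)$ for all $i<j$.*

*Proof.* Put $q=1/\alpha$. A list in which $j$ precedes $i$ has the form $\pi=A\,j\,M\,i\,B$. Split $M$ into the subsequences $S,T,G$ of items below $i$, between $i$ and $j$, and above $j$. Let $s,t,g$ be their lengths, and map $\pi$ to $\pi'=A\,S\,i\,T\,j\,G\,B$.

Encode the interleaving of $S,T,G$ by a word in three ordered letters, and let $I$ be its number of inversions. Going from $\pi$ to $\pi'$ takes $1+s+2t+g+I$ adjacent exchanges, each of which removes an inversion. So $P(\pi)\le q^{1+s+2t+g+I}P(\pi')$.

The list $\pi'$ determines $t$. Together with $s$, $g$ and the word, it determines $\pi$. The sum of $q^I$ over the words is the $q$-multinomial coefficient

$$\binom{s+g}{s}_q\binom{s+t+g}{t}_q\le\binom{s+g}{s}_q(1-q)^{-t}.$$

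Since $q^2\le1-q$, the preimages of $\pi'$ have total mass at most $P(\pi')$ times

$$\sum_{s,g\ge0}q^{1+s+g}\binom{s+g}{s}_q=\frac1{\varphi(q)}-1.$$

This identity counts nonempty integer partitions by the lengths $s+1$ and $g+1$ of their first row and column. Summing over $\pi'$ gives the claim. □

**Proposition 6.** (CAYLEY MEDIAN) *If $P$ has margin $\alpha>1$ for Cayley, the identity is its unique median.*

*Proof.* We use the classical sequential exposure of cycles. Condition on $\pi(1),\dots,\pi(k-1)$. Follow the known arrows of $\sigma^{-1}\pi$ backwards from $k$ to the start $r$ of their path. Then $k$ is the largest item of its cycle in $\sigma^{-1}\pi$ exactly when $\pi(k)$ equals the unused value $v_\sigma=\sigma(r)$.

Suppose that $\pi(k)=v_\sigma\ne v_{\rm id}$. These two values then lie in one cycle of $\pi$. The permutation $(v_\sigma\,v_{\rm id})\pi$ has one more cycle, agrees with $\pi$ before $k$, and sends $k$ to $v_{\rm id}$. So $v_{\rm id}$ is conditionally at least $\alpha$ times as likely as $v_\sigma$ whenever the two differ.

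Summing over $k$ gives $\mathbb E\,c(\pi)\ge\mathbb E\,c(\sigma^{-1}\pi)$. For $\sigma\ne{\rm id}$ the inequality is strict: take $k$ to be the least item moved by $\sigma$, and condition on $\pi$ fixing all smaller items. □

The next result is the core of the paper. By (1), it controls the moves that turn an item of $\sigma$ into a fixed point.

**Theorem 7.** (SEPARATION BOUND) *Fix $\kappa>0$. Uniformly over $\sigma\in\mathfrak S_n$ and over $P$ with margin $\kappa n$ for Cayley,*

$$\frac1n\sum_xP(x\not\sim\sigma^{-1}x)\le\frac1{(1+\sqrt\kappa)^2}+o(1).$$

Informally, let $s$ be the left side, $a$ the density of fixed points of $\pi$, and $u$ the probability that two random items share a cycle of $\rho$. We prove versions of $\kappa s\le au$ and $s\le(1-a)(1-u)$ in which $a$ is a local density.

*Proof.* Fix $\delta\in(0,1)$. All error terms depend only on $n,\kappa,\delta$. Call $(x,w)$ a *link* of $\pi$ if $\pi w=x$ and $x\not\sim w$. For a function $f(\pi,x,w)$, let $\langle f\rangle$ be its mean when $\pi\sim P$ and $x,w$ are independent uniform items. Put

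$$\|f\|^2=\langle|f|^2\rangle,\qquad\langle f\rangle_\times=\frac1n\,\mathbb E\sum_{\text{links }(x,w)}f(\pi,x,w).$$

Since $\rho(\pi^{-1}x)=\sigma^{-1}x$, we have to bound $\langle1\rangle_\times$. We omit $\pi$ from the notation. An item is the first end of at most one link and the second end of at most one. So $\langle h(x)\rangle_\times$ and $\langle h(w)\rangle_\times$ are at most $\langle h\rangle$ when $h\ge0$.

**Step 1: contracting a link.** Let $a(x)=\mathbb 1[\pi x=x]$. For a link $(x,w)$, put $\pi'=\pi(x\,w)$, and mark with a prime everything evaluated at $\pi'$. The permutation $\pi'$ fixes $x$ and has one more cycle than $\pi$, so $P(\pi)\le P(\pi')/(\kappa n)$. In $\rho'=\rho(x\,w)$, the cycles of $x$ and $w$ have merged into

$$x\to\rho w\to\dots\to w\to\rho x\to\dots\to x.\tag{2}$$

The map $(\pi,x,w)\mapsto(\pi',x,w)$ is injective. Hence, for $f\ge0$,

$$\kappa\,\langle f'\rangle_\times\le\langle a(x)\,\mathbb 1[x\sim w]\,f\rangle.\tag{3}$$

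**Step 2: local averages.** Take a Euclidean space with one coordinate for each cycle of $\rho$, and let $e(x)$ be the unit vector of the cycle of $x$. Define

$$b=1-a+\delta,\qquad v(x)=\delta e(x)+\tfrac12(1-a(x))\big(e(\pi x)+e(\pi^{-1}x)\big),\qquad s=b-v\cdot e.$$

Then $s(x)$ is half the number of links with an end at $x$. Write $\Delta=e(w)-e(x)$. For a scalar function $h$ and a vector function $g$ of $(\pi,x)$,

$$\langle sh\rangle=\tfrac12\langle h(x)+h(w)\rangle_\times,\qquad\langle(v-be)\cdot g\rangle=\tfrac12\langle\Delta\cdot(g(x)-g(w))\rangle_\times.\tag{4}$$

We need one more function. For distinct $x\sim w$, let $\varepsilon_{x,w}$ equal $+1$ on the arc $\rho x,\rho^2x,\dots,w$, equal $-1$ on the rest of that cycle, and vanish elsewhere. For all other pairs let $\varepsilon_{x,w}=0$. Put

$$\psi(x,w)=\tfrac12(1-a(x))\big(\varepsilon_{x,w}(\pi x)+\varepsilon_{x,w}(\pi^{-1}x)\big).$$

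Let $A_k^\pm f(x)=\frac1k\sum_{i=1}^kf(\rho^{\pm i}x)$, with $\pi$ and $w$ held fixed. We claim that there are integers $1\le\ell\le L\le\sqrt n$ with $\ell/L=o(1)$ such that

$$\|A_L^+f-A_L^-f\|+\|A_\ell^-f-A_L^-f\|=o(1)\qquad\text{for }f=a,v,\psi.\tag{5}$$

This is the usual pigeonhole form of the mean ergodic theorem. The shift $x\mapsto\rho x$ acts unitarily. On an eigenspace with eigenvalue $\lambda$, the operator $A_k^\pm$ is a scalar of modulus at most $1$. This scalar is within $k|1-\lambda|$ of $1$ and within $2/(k|1-\lambda|)$ of $0$.

Put $H=\lceil\log n\rceil$ and $J=\lfloor\log n/(6\log H)\rfloor$. The three functions are bounded. So for some $1\le j\le J$, their projections on the band $H^{-3j}\le|1-\lambda|<H^{3-3j}$ have total squared norm $O(1/J)$. Take $\ell=H^{3j-2}$ and $L=H^{3j-1}$. Outside that band, the scalars of the three operators in (5) differ by $O(1/H)$. This proves (5).

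Write $\bar f=A_L^-f$. Call a bounded function $g$ *slow* if $|g(\rho x)-g(x)|=O(1/L)$. The functions $e$, $\bar a$, $\bar v$, $1/(\bar a+\delta)$ and $1/\bar b$ are slow, and so are their products. For slow $g$ we have $g=A_\ell^+g+O(\ell/L)$, and $A_\ell^+$ is adjoint to $A_\ell^-$. Thus (5) gives

$$\langle f\cdot g\rangle=\langle\bar f\cdot g\rangle+o(1)\qquad\text{for }f=a,b,v,s.\tag{6}$$

The case $f=s$ follows from the cases $b$ and $v$, because $e(\rho x)=e(x)$.

**Step 3: comparing the two ends of a link.** We show that

$$\langle|\bar a(x)-\bar a(w)|\rangle_\times=o(1),\qquad\big\langle\big(\Delta\cdot(\bar v(x)-\bar v(w))\big)_+\big\rangle_\times=o(1).\tag{7}$$

If the $\rho$-cycle of $x$ or of $w$ has length at most $L$, then $x$ and $w$ are within $L$ steps of each other in (2). By (3), these links have mass at most $2L/(\kappa n)=o(1)$, and we discard them.

For any other link, $\rho'^{-i}x=\rho^{-i}x$ and $\rho'^ix=\rho^iw$ for $1\le i\le L$. None of these items is $x$ or $w$. Therefore

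$$\bar a(x)=(A_L^-a)'(x),\qquad A_L^+a(w)=(A_L^+a)'(x).\tag{8}$$

By (2), $\varepsilon'_{x,w}(y)=\Delta\cdot e(y)$ for every item $y$. Replacing $x$ by $z=\rho^{-i}x$ lengthens the positive arc, and replacing it by $z=\rho^iw$ shortens that arc. Also, $\Delta\cdot e(z)$ is $-1$ in the first case and $+1$ in the second. Unless $z=\pi x$, the permutations $\pi$ and $\pi'$ have the same arrows into and out of $z$. With that one exception,

$$\psi'(z,w)\ge\Delta\cdot v(z)\quad\text{for }z=\rho^{-i}x,\qquad\psi'(z,w)\le\Delta\cdot v(z)\quad\text{for }z=\rho^iw.$$

Averaging over $i$ gives

$$\Delta\cdot\big(\bar v(x)-A_L^+v(w)\big)\le(A_L^-\psi-A_L^+\psi)'(x,w)+O(1/L).\tag{9}$$

By (3) and (5), $\langle|A_L^-f-A_L^+f|'\rangle_\times=o(1)$ for $f=a,\psi$. By (5), we may also replace $A_L^+a(w)$ and $A_L^+v(w)$ by $\bar a(w)$ and $\bar v(w)$ at a cost $o(1)$. Now (8) and (9) give (7).

**Step 4: two inequalities.** Put $m=\frac1n\sum_xe(x)$ and $u=\langle e\cdot m\rangle=\langle|m|^2\rangle$. The mean of $\mathbb 1[x\sim w]$ over $w$ is the slow function $e(x)\cdot m$. Using (4), (7) and (8), then (3), and finally (6), we get

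$$\Big\langle\frac{\kappa s}{\bar a+\delta}\Big\rangle=\Big\langle\frac{\kappa}{\bar a'(x)+\delta}\Big\rangle_\times+o(1)\le\Big\langle\frac{a\;e\cdot m}{\bar a+\delta}\Big\rangle+o(1)\le u+o(1).\tag{10}$$

Next put $p=\bar v/\bar b$. For slow $g$, equations (6) and (4) give

$$\langle(p-e)\cdot g\rangle=\frac12\Big\langle\Delta\cdot\Big(\frac{g(x)}{\bar b(x)}-\frac{g(w)}{\bar b(w)}\Big)\Big\rangle_\times+o(1).$$

By (7), the right side is $o(1)$ for $g=m$, and at most $o(1)$ for $g=p$. Hence

$$0\le\langle|p-m|^2\rangle\le\langle e\cdot p\rangle-u+o(1).$$

Since $e\cdot p=1-\bar s/\bar b$, equation (6) turns this into

$$\langle s/\bar b\rangle\le1-u+o(1).\tag{11}$$

By Cauchy–Schwarz, $\kappa/(\bar a+\delta)+1/\bar b\ge(1+\sqrt\kappa)^2/(1+2\delta)$. Adding (10) and (11) yields

$$\langle1\rangle_\times=\langle s\rangle\le\frac{1+2\delta}{(1+\sqrt\kappa)^2}+o(1).$$

As $\delta$ is arbitrary, the theorem follows. □

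**Proposition 8.** (ULAM MEDIAN) *If $P$ has margin $\alpha\ge2^{40}n$ for Ulam, the identity is its unique median.*

*Proof.* Choose a longest increasing subsequence $Y$ of each $\pi$. Suppose that a fixed set $S$ avoids $Y$. Inserting its items into $Y$ one at a time makes $|S|$ steps towards the identity, and the result has at most $n^{|S|}$ preimages. Hence $P(S\cap Y=\emptyset)\le(n/\alpha)^{|S|}$.

Call an interval of items *dense* if more than one eighth of it lies outside $Y$. Call an item *bad* if it belongs to a dense interval. In particular, items outside $Y$ are bad. A given item is bad with probability at most

$$\sum_{g\ge1}g\,2^g(n/\alpha)^{g/8}\le\sum_{g\ge1}g\,16^{-g}<\tfrac19.$$

Fix $\sigma\ne{\rm id}$, and let $T\ne\emptyset$ be the complement of a longest increasing subsequence of $\sigma$. Let $Z$ be a longest common subsequence of $\sigma$ and $\pi$. Removing $(Y\cap Z)\setminus T$ from $\{1,\dots,n\}$ leaves maximal intervals $G$, and

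$$|Z|-|Y|=|(Z\cap T)\setminus Y|+\sum_GF_G,\qquad F_G=|(G\cap Z)\setminus T|-|(G\cap Y)\setminus Z|.$$

The subsequence $Z\setminus T$ is increasing in $\pi$, and $Y\cap Z$ is increasing in $\sigma$. Both contain the items that border $G$. Maximality of $Y$ and of the complement of $T$ therefore gives

$$|(G\cap Z)\setminus T|\le|G\cap Y|,\qquad|G\cap Y\cap Z|\le|G\setminus T|.$$

Since $G\cap Y\cap Z\subseteq T$, the first inequality implies $F_G\le|G\cap T|$, and the second implies $|G\cap Y\cap Z|\le|G|/2$. Moreover, $(G\cap Z)\setminus T$ avoids $Y$. So if $G$ is not dense,

$$F_G\le2|G\setminus Y|-|G|/2\le-|G\cap T|/4.$$

Altogether,

$$d({\rm id},\pi)-d(\sigma,\pi)=|Z|-|Y|\le\sum_{x\in T}\Big(-\tfrac14+\tfrac94\,\mathbb 1[x\text{ is bad}]\Big).$$

The right side has negative expectation. □

We can now assemble the main theorem.

*Proof.* (for THEOREM 4) The lower bounds are Propositions 10, 11 and 12 below.

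For Kendall's-$\tau$, let $\alpha>\alpha^*$. Every $\sigma\ne{\rm id}$ has two adjacent items in the wrong order. By Proposition 5, exchanging them raises the depth by at least $2\varphi(1/\alpha)-1>0$.

For Cayley, Proposition 6 gives $\alpha^{\rm med}=1$. Let $\alpha=\kappa n$ with fixed $\kappa>3-2\sqrt2$, so that $(1+\sqrt\kappa)^2>2$. Let $T$ be the set of items moved by $\sigma\ne{\rm id}$. Let $\pi_T$ be obtained by deleting all other items from the cycles of $\pi$. Then $\rho_T=\sigma^{-1}\pi_T$, and $(\pi(x\,w))_T=\pi_T(x\,w)$ for $x,w\in T$. So the relation $\sim$ on $T$ is unchanged, and the law of $\pi_T$ has margin $\alpha\ge\kappa|T|$. There are two cases.

- If $|T|>\alpha/2$, apply Theorem 7 on $T$. It gives an item $x\in T$ with $P(x\sim\sigma^{-1}x)\ge1-(1+\sqrt\kappa)^{-2}-o(1)$.
- If $|T|\le\alpha/2$, take any $x\in T$. Multiplication by $(x\,y)$ shows that $P(\pi_Tx=x)\ge\alpha P(\pi_Tx=y)$ for $y\ne x$. So $P(x\sim\sigma^{-1}x)\ge P(\pi_Tx=x)\ge2/3$.

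By (1), for large $n$, some neighbour of $\sigma$ is deeper by a positive amount that depends only on $\kappa$.

For Ulam, Proposition 8 bounds $\alpha^{\rm med}$. Fewer than $n^{2k}$ permutations are at distance $k\ge1$ from the identity, so margin $2n^2$ forces $P({\rm id})>1/2$. Every step towards the identity then raises the depth. □

Above the Kendall and Cayley thresholds, the algorithm of [9] has the guarantee intended for it.

**Lemma 9** (Sample size and running time)**.** *Assume a fixed margin $\alpha>\alpha^*$ for Kendall's-$\tau$, or margin $\kappa n$ for Cayley with fixed $\kappa>3-2\sqrt2$ and $n$ large. Then $N=O(\log(n/\eta))$, respectively $N=O(n\log n+\log(1/\eta))$, observations suffice for the following to hold with probability at least $1-\eta$. From every start, the algorithm returns $\sigma_0$ after at most $N\|d\|_\infty$ moves.*

*Proof.* The preceding proof gives each $\sigma\ne\sigma_0$ a move whose gain is at least a positive constant. Apply Hoeffding's inequality with a union bound over the pairs of items, respectively over $\mathfrak S_n$. With probability at least $1-\eta$, all these moves also raise the empirical depth, so the algorithm can only stop at $\sigma_0$. Each move lowers the sum of the distances to the sample, which is an integer between $0$ and $N\|d\|_\infty$. □

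## 4 Examples

We now construct distributions below the critical margins. Two of them vanish on part of $\mathfrak S_n$. Mixing in a small multiple of the Mallows model with the same margin gives them full support and preserves every strict inequality between depths.

**Setting 1: Kendall's-$\tau$** We use shuffles of two increasing lists. The same support appears in a slow-mixing example of Bhakta, Miracle, Randall and Streib [2].

**Proposition 10.** *Fix $1<\alpha<\alpha^*$. For large $n$, there is a distribution with margin $\alpha$ for Kendall's-$\tau$ under which the identity has a strictly deeper neighbour.*

*Proof.* Put $q=1/\alpha$ and $k=\lfloor n/2\rfloor$. Let $P(\pi)\propto q^{d({\rm id},\pi)}$ on the shuffles of $(1,\dots,k)$ and $(k+1,\dots,n)$. Steps towards the identity preserve this support, so $P$ has margin $\alpha$. The identity is the only shuffle in which $k$ precedes $k+1$. Its probability is $1/\binom nk_q\to\varphi(q)<1/2$. Exchanging $k$ and $k+1$ therefore raises the depth. □

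**Setting 2: Cayley** We reward closeness to the identity strongly, and closeness to an $n$-cycle $\sigma$ weakly. Put $y=1+\sqrt2$ and $X=\lceil\kappa yn\rceil$, and define

$$P(\pi)=\frac{X^{c(\pi)}\,y^{c(\sigma^{-1}\pi)}}{Z(\sigma)},\qquad Z(\gamma)=\sum_\pi X^{c(\pi)}y^{c(\gamma^{-1}\pi)}.$$

The polynomials $Z(\gamma)$ and their character expansion are classical. They arise in counting factorizations of permutations [10] and as moments of Wishart matrices [8].

**Proposition 11.** *Fix $0<\kappa<3-2\sqrt2$. For large $n$, this distribution has margin $\kappa n$, and $\sigma$ is strictly deeper than all its neighbours.*

We use three standard facts [11, 12]. Here $\chi^\lambda$ is an irreducible character, $f^\lambda$ is its degree, $s_\lambda$ is a Schur function, $p_j$ is a power sum, and $C_\lambda(t)=\prod_{(i,j)\in\lambda}(t+j-i)$.

- **(F1)** We have $t^{c(\pi)}=\sum_\lambda s_\lambda(1^t)\chi^\lambda(\pi)$. Here $s_\lambda(1^t)=f^\lambda C_\lambda(t)/|\lambda|!$ is the value of $s_\lambda$ when every $p_j$ equals $t$.
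- **(F2)** Let $\lambda=(n-k,\mu)$ with $|\mu|=k$. By Frobenius' formula, $\chi^\lambda(\gamma)$ is the coefficient of $s_\mu$ in $\exp(-\sum_ip_i/i)\prod_j(1+p_j)$, where $j$ runs over the cycle lengths of $\gamma$. Also $f^\lambda\le\binom nkf^\mu$, with asymptotic equality for fixed $\mu$.
- **(F3)** If $\gamma$ has at most two cycles, then $|\chi^\lambda(\gamma)|\le2$. This follows from the Murnaghan–Nakayama rule, since $\lambda$ has at most $n/h$ rim hooks of length $h$.

*Proof.* A step towards the identity multiplies $P$ by $Xy$ or by $X/y$, so $P$ has margin $\kappa n$. For a transposition $\tau=(x\,w)$,

$$Z(\sigma\tau)/Z(\sigma)=y\,P(x\sim w)+y^{-1}P(x\not\sim w).$$

By (1), we must show that this ratio is below $(y+y^{-1})/2=\sqrt2$ for every $\tau$.

Put $z=y-1=\sqrt2$ and $\beta=\lim X/(X+n)$. Since $\kappa y<\sqrt2-1$, we have $\beta<1-1/\sqrt2$, and $X\le n$ for large $n$. By (F1) and the orthogonality of characters,

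$$Z(\gamma)=\frac1{n!}\sum_\lambda f^\lambda C_\lambda(X)C_\lambda(y)\chi^\lambda(\gamma)=Z_0\sum_\lambda r_\lambda\,\chi^\lambda(\gamma).$$

Here $Z_0$ is the term of $\lambda=(n)$, and for $\lambda=(n-k,\mu)$,

$$r_\lambda=\frac{f^\lambda C_\mu(z)}{\prod_{i=1}^k(y+n-i)}\cdot\frac{C_\mu(X-1)}{\prod_{i=1}^k(X+n-i)}.\tag{12}$$

For fixed $\mu$, this tends to $s_\mu(1^z)\beta^k$. We next bound it uniformly in $n$.

The first factor of (12) has modulus at most $|s_\mu(1^z)|$. This is at most $\sqrt{k+1}$, because (F1) gives

$$\sum_{|\mu|=k}s_\mu(1^z)^2=\frac1{k!}\sum_{\pi\in\mathfrak S_k}2^{c(\pi)}=k+1.$$

The second factor vanishes if $\mu$ has at least $X$ rows. Otherwise all its terms are positive. Number the boxes of $\mu$ row by row. Box $i$ contributes at most $X+\min(i,n-k)-1$, and we match it with the denominator $X+n-k+i-1\le2n$. The quotient is at most $1-\max(i,n-k)/(2n)$, which is at most $7/8$ when $i\ge k/2$. Hence

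$$|r_\lambda|\le\sqrt{k+1}\,(7/8)^{k/2}.$$

The number of partitions of $k$ is subexponential, so this bound is summable over all $\mu$.

The permutation $\sigma\tau$ has two cycles, of lengths $j\le n-j$. Choose $\tau$ to maximize $Z(\sigma\tau)$. By passing to subsequences, we may assume that $j$ is constant or tends to infinity. By (F3), dominated convergence applies to $\sum r_\lambda\chi^\lambda$. By (F2), the limit is obtained by substituting $p_i=z\beta^i$ and dropping the cycles whose lengths tend to infinity. With the convention $\beta^\infty=0$,

$$Z(\sigma)/Z_0\to(1-\beta)^z,\qquad Z(\sigma\tau)/Z_0\to(1-\beta)^z(1+z\beta^j).$$

Thus $\limsup_n\max_\tau Z(\sigma\tau)/Z(\sigma)\le1+\sqrt2\,\beta<\sqrt2$. □

**Setting 3: Ulam** We collect the misplaced items in an unsorted pile at the end of the list. An item has one correct position but many positions in the pile.

**Proposition 12.** *Fix $0<\kappa<1/2$. For large $n$, there is a distribution with margin $\alpha=\kappa n$ for Ulam under which the identity has a strictly deeper neighbour.*

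*Proof.* Put $h=\lceil3\sqrt n\rceil$, $m=n-h$ and $H=(m+1,\dots,n)$. Consider the lists $R\,H\,W$ in which $R$ is increasing and $W$ has no increasing subsequence of length $h$. Give each of them probability proportional to $\alpha^{|R|}$.

An increasing subsequence that meets $W$ avoids $H$, so $RH$ is the unique longest one. A step towards the identity must therefore move an item of $W$ to its sorted place in $R$. This preserves the support and multiplies the probability by $\alpha$. So the margin is $\alpha$.

A uniform list of at most $n$ items has an increasing subsequence of length $h$ with probability at most $\binom nh/h!\le(e^2/9)^h=o(1)$. The number of our lists with $|R|=k$ is thus $(1-o(1))\,m!/k!$, uniformly in $0\le k\le m$. It follows that $\mathbb E|R|\le(1+o(1))\alpha<m/2$. So some item $x\le m$ lies in $W$ with probability above $1/2$.

Let $\sigma$ be the identity with $x$ moved to the end. If $x\in W$, then $RHx$ is a common subsequence of $\sigma$ and $\pi$, so $d(\sigma,\pi)\le d({\rm id},\pi)-1$. Otherwise $d(\sigma,\pi)\le d({\rm id},\pi)+1$. Hence $\sigma$ is deeper than the identity. □

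**Results** Fix a large $n$ and let $N\to\infty$, so that the empirical depth converges to $D$. In Settings 1 and 3, the algorithm returns the center with probability tending to $0$, however often it is restarted. In Setting 2, a run started at $\sigma$ stops there with probability tending to $1$. It is then at the maximal distance $n-1$ from the unique median. So the error probability from a uniform start does not tend to $0$, although the limiting lower bound that we obtain for it is only $1/n!$.

## 5 Conclusions and future work

Aggregation by depth is not universal over strongly unimodal distributions. A constant margin restores the guarantee for Kendall's-$\tau$. No constant margin does so for Cayley or Ulam. These limits concern the whole class, and they do not exclude better guarantees for particular families such as the Mallows models.

Two questions remain open. The first is the order of $\alpha^{\rm loc}$ for Ulam, which we have only placed between $n$ and $n^2$. The second is how likely a random start is to end in a Cayley trap below the critical margin. By Proposition 6 and the law of large numbers, keeping the deepest output of enough runs recovers the center when $N$ is large. An answer would therefore settle, for this distance, the question on the number of restarts raised in [9].
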